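# Global stabilization of linear control systems by networks of saturations under rate constraints: minimal depth and settling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how deeply saturations must be nested in order to globally stabilize a linear time-invariant (LTI) system by static feedback, when the control signal and its first $p\ge1$ time derivatives must obey prescribed bounds. We answer this question for every system that is stabilizable by bounded inputs. If zero is the only eigenvalue on the imaginary axis, two layers suffice in any dimension, and one layer suffices exactly when this eigenvalue is semisimple. If there is a nonzero imaginary eigenvalue, the problem cannot be solved by any network of saturations that are constant near $\pm\infty$, nor by any continuous piecewise affine feedback. It can still be solved by two layers of a sigmoid such as $\tanh$. We also estimate the settling time from a ball of radius $\rho$. For the chain of $n$ integrators, the best order achievable by networks of saturations under these constraints is $\rho^{2^{n-1}}$. In the presence of a nonzero imaginary eigenvalue, $\tanh$ networks need a time exponential in $\rho$, and such a time is achieved for skew-symmetric systems.

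*Keywords:* Global stabilization, Rate constraints, Nested saturations, Neural network controllers, Multiple integrators, Oscillators.

## 1. Introduction

A physical actuator delivers signals of limited size and limited speed, and a stabilizing feedback has to respect both limits. When only the size is limited, the theory of linear time-invariant (LTI) plants is well understood. Global stabilization is possible exactly when the plant is stabilizable and has no exponentially growing mode [3]. A single saturated linear function is not always enough [5], but finitely many saturations are. Teel [4] stabilized the chain of $n$ integrators with $n$ nested saturations. Sussmann, Sontag and Yang [3] treated all admissible plants and showed that nesting can be avoided: a linear combination of saturations, that is, a neural network with one hidden layer, always suffices. Variable saturation levels were later used to speed up the transients [6].

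Limits on the rate of the control have been handled by backstepping [7] and by dynamic feedback [8]. Laporte, Chaillet and Chitour [1] asked for a static feedback whose control signal obeys prescribed bounds together with its first $p$ derivatives. They proved that Teel's $n$ nested saturations can be tuned to achieve this for integrator chains. They also made two negative observations: the one-layer law of [3] has unbounded rate on the double integrator, and a saturated linear law has unbounded rate on the harmonic oscillator. For oscillators they therefore divided a linear function by a power of $1+\|x\|^2$, and in [2] they solved the general problem with laws built from such quotients.

These observations concern particular formulas. They do not tell whether $n$ levels of nesting are needed for $n$ integrators, or whether a more elaborate arrangement of saturations could handle an oscillator. In this paper, we consider all finite networks at once and determine the least depth for every admissible plant, with any number of inputs. For a plant that is not already asymptotically stable, this depth is one, two or infinite. It depends neither on $p\ge1$ nor on the prescribed bounds. The obstruction for oscillators applies to every continuous piecewise affine law, hence to every ReLU network. It disappears for strictly increasing sigmoids, but with $\tanh$ the settling time is then at least exponential in the size of the initial state. For integrator chains, we show that a rate bound forces every network of saturations to have the triangular structure of Teel's law, and we deduce the optimal order of its settling time.

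A separation between one and two hidden layers in stabilization was found by Sontag [9], for nonlinear plants and threshold units and without rate constraints. Size estimates for ReLU approximations of stabilizing laws are given in [11]. Our constructions follow the forwarding scheme of [3, 4, 12], and they attenuate each new term away from a subspace, as is done in [2]. The use of a second layer to localize a function [10], and of finite differences to form products [13], comes from approximation theory. Lemma 5 adapts the idea behind Kohlberg's invariant half-lines [14]. The main new tool is Lemma 2, which turns a rate bound into an exact invariance of the limits of the feedback at infinity.

Section 2 contains the definitions and the main results, which are proved in Section 3. Section 4 revisits the two examples of [1].

**Notations.** We write $\llbracket a,b\rrbracket$ for the set of integers in $[a,b]$, $\|\cdot\|$ for the Euclidean norm, and $e_1,\dots,e_n$ for the canonical basis of $\mathbb R^n$. We set $\langle A|v\rangle:=\operatorname{span}\{A^kv:k\ge0\}$. GAS stands for globally asymptotically stable. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system and on the feedback, but not on the trajectory, on time, or on the parameters $r,\lambda,\rho$.

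## 2. Statement of the main results

### 2.1. Problem statement

Consider the system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
Throughout the paper, $(A,B)$ is stabilizable and no eigenvalue of $A$ has positive real part. An eigenvalue is *critical* if its real part is zero. We denote by $E_c$ the real spectral subspace of the critical eigenvalues, and by $A_c$ the restriction of $A$ to $E_c$. We assume $E_c\neq\{0\}$, since otherwise $u=0$ stabilizes (1). A *control signal* of a feedback $\nu$ is a function $U(t)=\nu(x(t))$, $t\geq 0$, where $\dot x=Ax+B\nu(x)$.

**Definition 1.** Let $(R_j)_{0\le j\le p}$ be positive numbers. As in [1, 2], a feedback $\nu:\mathbb R^n\to\mathbb R^m$ is *$p$-bounded by $(R_j)$* if it is of class $C^p$ and all its control signals satisfy $\sup_{t\ge0}\|U^{(j)}(t)\|\le R_j$ for $j\in\llbracket0,p\rrbracket$. We call $\nu$ *rate-limited* if it is bounded and globally Lipschitz, and its control signals have a common Lipschitz constant.

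**Definition 2.** Let $\sigma:\mathbb R\to\mathbb R$ be odd, bounded and nondecreasing, and set $\sigma^{max}:=\sup\sigma$.

- It is a *saturation of class $\mathcal S(p)$* if it is $C^p$, linear with positive slope near $0$, and equal to $\sigma^{max}$ on some interval $[S,\infty)$.
- It is a *sigmoid* if it is $C^\infty$ with each derivative bounded, strictly increasing, and concave on $[0,\infty)$.

The first class consists of the monotone saturations of [1]. The second contains $\tanh$, $\arctan$ and $s/\sqrt{1+s^2}$.

**Definition 3.** The *$\sigma$-networks* of depth $0$ are the constant maps. A map is a $\sigma$-network of depth at most $d$ if each of its components is a constant plus a finite linear combination of *neurons* $\sigma(\ell x+f(x))$, where $\ell$ is a linear form and $f$ is a scalar $\sigma$-network of depth at most $d-1$.

Teel's law has $n$ layers, and the linear combinations of [3] have one. A network that is $p$-bounded for some $p\geq1$ is rate-limited.

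**Problem.** Given $\sigma$, $p\ge1$ and $(R_j)_{0\le j\le p}$, find the least depth of a $\sigma$-network that is $p$-bounded by $(R_j)$ and makes the origin of (1) GAS.

**Theorem 1.** *Let $p\ge1$, let $(R_j)_{0\le j\le p}$ be positive numbers, and let $\sigma$ be a saturation of class $\mathcal S(p)$ or a sigmoid. The least depth in the Problem is as follows.*

| Critical dynamics | $\sigma$ saturation | $\sigma$ sigmoid |
|---|---|---|
| $A_c=0$ | 1 | 1 |
| $A_c$ nilpotent and nonzero | 2 | 2 |
| $A_c$ has a nonzero eigenvalue | no such network exists | 2 |

Our negative results hold for a class of laws that is larger than the class of networks.

**Definition 4.** Given linear forms $\ell_1,\dots,\ell_N$ and $r>0$, write $x\sim_r x'$ if, for each $i$, the numbers $\ell_ix$ and $\ell_ix'$ are equal, or both at least $r$, or both at most $-r$. Let $\varepsilon(r)$ be a nonincreasing function that tends to $0$ as $r\to\infty$. A map $\nu$ has *tail* $\varepsilon$ if, for some finite family of forms,
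$$x\sim_rx'\quad\Longrightarrow\quad\|\nu(x)-\nu(x')\|\le\varepsilon(r).$$
It is *flat* if it has a tail that vanishes for large $r$.

Any function of finitely many saturated linear measurements is flat. By Lemma 1 below, so are all networks of saturations and all bounded continuous piecewise affine maps (with finitely many pieces).

We measure performance by the *settling time*
$$T_\nu(\rho):=\inf\{T\ge0:\ \|x(t)\|\le1\text{ for all }t\ge T\text{ and all closed-loop trajectories with }\|x(0)\|\le\rho\},$$
where $\inf\emptyset=\infty$.

### 2.2. Multiple integrators

Consider the chain
$$\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=u. \tag{2}$$

**Theorem 2.** *The following hold for system (2).*

1. *Let $\nu$ be flat and rate-limited. There is $K>0$ such that, for every $i$, on each of the half-spaces $x_i\ge K$ and $x_i\le-K$ the function $\nu$ depends only on $x_{i+1},\dots,x_n$.*
2. *If moreover $\nu$ makes the origin GAS, then $T_\nu(\rho)\ge c\rho^{2^{n-1}}$ for all large $\rho$.*
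3. *For all $p\ge1$, all positive $(R_j)$ and every saturation $\sigma$ of class $\mathcal S(p)$, some $\sigma$-network $\nu$ of depth at most two is $p$-bounded by $(R_j)$, makes the origin GAS, and satisfies $T_\nu(\rho)\le C\rho^{2^{n-1}}$ for $\rho\ge1$.*

**Remark 1.** The bounds $(R_j)$ alone do not cause this slowness. Take a smooth open-loop control, compactly supported in $(0,1)$ and linear in the initial state, that steers (2) to the origin. Rescaled to an interval of length $T\ge1$, it gives controls with $|u^{(j)}|\le C\rho T^{-1-j}$. A time of order $\rho$ is therefore enough in open loop.

### 2.3. Harmonic oscillators

**Theorem 3.** *Assume that $A$ has a nonzero critical eigenvalue.*

1. *Let $\nu$ be flat and rate-limited. For every $\rho$, some closed-loop trajectory has a constant control signal and satisfies $\|x(t)\|\ge\rho$ for all $t\ge0$. In particular, the origin is not GAS.*
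2. *Every rate-limited $\tanh$-network $\nu$, of any depth, satisfies $T_\nu(\rho)\ge e^{c\rho}$ for all large $\rho$.*
3. *If $A$ is skew-symmetric then, for all $p\ge1$ and all positive $(R_j)$, some $\tanh$-network $\nu$ of depth two is $p$-bounded by $(R_j)$, makes the origin GAS, and satisfies $T_\nu(\rho)\le e^{C\rho}$ for $\rho\ge1$.*

**Remark 2.** For single-input skew-symmetric systems, the law $-\beta b^Tx/\sqrt{1+\|x\|^2}$ of [1] has a Lyapunov function of cubic growth whose derivative is at most $-\|x\|^2/2$. Its settling time is thus $O(\rho)$, exponentially smaller than that of any rate-limited $\tanh$-network. We do not determine the optimal order for $\tanh$-networks when $A$ is not skew-symmetric.

## 3. Proof of main results

### 3.1. Behaviour of the feedback at infinity

**Lemma 1.** *Every $\sigma$-network has a tail of the form $\varepsilon(r)=C(\sigma^{max}-\sigma(r-C))$. Every bounded continuous piecewise affine map is flat.*

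*Proof.* Consider a neuron $\sigma(\ell x+f(x))$ with $|f|\le C$. Include $\ell$ among the forms, and let $x\sim_rx'$. If $\ell x=\ell x'$, the two values of the neuron differ by at most $C|f(x)-f(x')|$. Otherwise they differ by at most $\sigma^{max}-\sigma(r-C)$. The first claim follows by induction on the depth.

A scalar continuous piecewise affine function can be written as $\max_j\min_{i\in I_j}(\ell_ix+c_i)$ with finitely many affine functions [15]. Suppose that it is bounded by $C$. Truncation to $[-C,C]$ commutes with $\max$ and $\min$, so each affine function may be truncated. The truncated functions agree at $x$ and $x'$ whenever $x\sim_rx'$ and $r\ge C+\max_i|c_i|$. ∎

The same induction shows that a network is flat when each neuron uses its own saturation.

Let $\nu$ have tail $\varepsilon$ and let $v\in\mathbb R^n$. By the Cauchy criterion, the limit
$$\nu_v(x):=\lim_{\lambda\to+\infty}\nu(x+\lambda v)$$
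exists. If $x\sim_r x'$, then $x+\lambda v\sim_r x'+\lambda v$ for large $\lambda$. Hence $\nu_v$ has the same tail as $\nu$, with the same forms. It also inherits any bound and any Lipschitz constant of $\nu$. Finally,
$$\|\nu(x)-\nu_v(x)\|\le\varepsilon(r)\quad\text{if }\operatorname{sign}(\ell_iv)\,\ell_ix\ge r\text{ for all }i\text{ with }\ell_iv\ne0, \tag{3}$$
because in that case $x\sim_rx+\lambda v$ for all $\lambda\ge0$.

**Lemma 2.** *If $\nu$ has a tail and is rate-limited, then $\nu_v(x+w)=\nu_v(x)$ for all $x,v\in\mathbb R^n$ and all $w\in\langle A|v\rangle$.*

*Proof.* The vectors $w$ such that $\nu_v(x+sw)=\nu_v(x)$ for all $x$ and all $s\in\mathbb R$ form a subspace $W$, which contains $v$. Assume that $v,\dots,A^{k-1}v\in W$ for some $k\geq1$. Fix $x$ and $s>0$, let $\lambda\to\infty$, and set $t:=(k!\,s/\lambda)^{1/k}$, so that $t\to0$. Since $\nu$ is bounded, the closed-loop trajectory starting at $x+\lambda v$ is, at time $t$, at the point
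$$e^{tA}(x+\lambda v)+O(t)=x+\lambda\sum_{j<k}\frac{t^j}{j!}A^jv+sA^kv+o(1).$$
Both this point and the initial one are of the form $\lambda v+o(\lambda)$. By (3), $\nu-\nu_v$ tends to zero at both. The sum over $j<k$ belongs to $W$, so
$$U(0)\to\nu_v(x),\qquad U(t)\to\nu_v(x+sA^kv).$$
These limits coincide because $\|U(t)-U(0)\|\le Ct$. As $x$ and $s>0$ are arbitrary, $A^kv\in W$. ∎

The next lemma transfers this invariance to $\nu$ itself.

**Lemma 3.** *Let $\nu$ be rate-limited with tail $\varepsilon$. Let $Y\subset X$ and $\Pi$ be subspaces such that $\Pi\subset\langle A|v\rangle$ for every $v\in X\setminus Y$. There is $c>0$ such that, for every $x\in X$ with $d:=\operatorname{dist}(x,Y)>0$,*
$$\|\nu(x+\xi+w)-\nu(x+\xi)\|\le2\varepsilon(cd)$$
*whenever $\xi\in\mathbb R^n$, $w\in\Pi$ and $\|\xi\|,\|w\|\le cd$.*

*Proof.* Let $\Lambda\ge1$ bound the norms of the forms $\ell_i$. For $I\subset\llbracket1,N\rrbracket$, set $V_I:=\{v\in X:\ell_iv=0\text{ for all }i\in I\}$. There is $\kappa\ge1$ such that $\operatorname{dist}(x,V_I)\le\kappa\max_{i\in I}|\ell_ix|$ for all $I$ and all $x\in X$, an empty maximum being zero. Put $\theta:=1/(2\kappa\Lambda)$.

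One of the $N+1$ intervals $[\theta^{j+1}d,\theta^jd)$, $j\in\llbracket0,N\rrbracket$, contains none of the numbers $|\ell_ix|$. Call it $[\theta r,r)$, and let $I:=\{i:|\ell_ix|<\theta r\}$. Choose $v\in V_I$ with $\|x-v\|\le r/(2\Lambda)$. This distance is less than $d$, so $v\notin Y$. By Lemma 2, $\nu_v$ is invariant under translations by $\Pi$.

For $i\notin I$ we have $|\ell_ix|\ge r$, so $\ell_iv$ has the sign of $\ell_ix$. By (3), $\|\nu-\nu_v\|\le\varepsilon(r/2)$ on the ball of centre $x$ and radius $r/(2\Lambda)$. The claim follows with $c:=\theta^N/(4\Lambda)$. ∎

### 3.2. Multiple integrators

We prove items 1 and 2 of Theorem 2. Here $Ae_k=e_{k-1}$ and $Ae_1=0$. If $v_k$ is the last nonzero coordinate of $v$, then $\langle A|v\rangle=\operatorname{span}(e_1,\dots,e_k)$. Lemma 3 therefore applies with
$$X=\mathbb R^n,\qquad Y=\{x_i=0\},\qquad\Pi=\operatorname{span}(e_1,\dots,e_i).$$
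Since $\nu$ is flat, it is locally constant in the directions of $\Pi$ on $\{|x_i|\ge K\}$, for $K$ large. Each set obtained by fixing $x_{i+1},\dots,x_n$ in one of the two half-spaces is convex, so $\nu$ is constant on it. This proves item 1.

Now assume that the origin is GAS, and write $x_{n+1}:=\nu(x)$.

**Assertion 1.** *For every $i\in\llbracket1,n+1\rrbracket$ and $M>0$, there is $M'>0$ with the following property. If $|x_j(0)|\le M$ for all $j\in\llbracket i,n\rrbracket$, then $|x_j(t)|\le M'$ for all $t\ge0$ and $j\in\llbracket i,n+1\rrbracket$, whatever $x_1(0),\dots,x_{i-1}(0)$.*

*Proof.* We use descending induction on $i$. The case $i=n+1$ holds because $\nu$ is bounded. Assume the claim for $i+1$, so that only $x_i$ remains to be bounded.

Set $L:=\max(M,K)+1$ and suppose that $x_i(t)>L$. Let $t_0<t$ be the last earlier time at which $x_i=L$. By item 1, as long as $x_i\ge K$ the vector $(x_i,\dots,x_n)$ solves an autonomous Lipschitz equation. On $[t_0,t]$ it therefore agrees with the corresponding components of the closed-loop trajectory issued at time $t_0$ from
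$$(0,\dots,0,L,x_{i+1}(t_0),\dots,x_n(t_0)).$$
By the induction hypothesis, this point lies in a compact set that depends only on $M$. The trajectories of a GAS system issued from a compact set are uniformly bounded. This bounds $x_i(t)$ from above, and the lower bound is obtained in the same way. ∎

Consider the trajectory with $x(0)=\rho e_n$, for $\rho$ large. We claim that, for $i=n,\dots,1$, there is a time $t_i$ at which
$$x_1,\dots,x_{i-1}\ge0,\qquad L_i:=x_i\ge c\rho^{2^{n-i}},\qquad|x_{i+1}|,\dots,|x_n|\le C. \tag{4}$$
This holds for $i=n$ with $t_n=0$. Suppose that it holds for some $i$. By Assertion 1, after $t_i$ the functions $x_{i+1},\dots,x_{n+1}$ are bounded by a constant $M'$ independent of $\rho$. In particular, $|\dot x_i|\le M'$, so
$$x_i\ge L_i/2\quad\text{on }[t_i,\,t_i+L_i/(2M')]. \tag{5}$$

If $i>1$, take $\rho$ large enough that $L_i>2K$, and let $t_{i-1}$ be the first time after $t_i$ at which $x_i=K$. This time exists because the trajectory converges to zero. On $[t_i,t_{i-1}]$, the coordinates $x_{i-1},\dots,x_1$ are nonnegative and nondecreasing. By (5), $x_{i-1}(t_{i-1})\ge L_i^2/(4M')$. This is (4) for $i-1$.

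Finally, (5) with $i=1$ gives $T_\nu(\rho)\ge L_1/(2M')\ge c\rho^{2^{n-1}}$, which is item 2. ∎

### 3.3. Systems with an oscillating mode

We prove items 1 and 2 of Theorem 3. Let $\Pi$ be an invariant plane on which $A$ has eigenvalues $\pm i\omega\ne0$. Fix a unit vector $e\in\Pi$, and set $E_0:=\ker A^n$. We first show that a rate-limited law with a tail hardly depends on a large oscillation in $\Pi$.

**Lemma 4.** *Let $\nu$ be rate-limited with tail $\varepsilon$, and let $M>0$. There are $c,C>0$ such that*
$$\|\nu(\xi+z+w)-\nu_e(\xi+z)\|\le C\varepsilon(c\|w\|)$$
*for all $\|\xi\|\le M$, all $z\in E_0$, and all $w\in\Pi$ with $\|w\|\ge C$.*

*Proof.* If $v\in(E_0\oplus\Pi)\setminus E_0$, then $A^nv$ and $A^{n+1}v$ span $\Pi$. Thus Lemma 3 applies with $X=E_0\oplus\Pi$ and $Y=E_0$.

Put $r:=\|w\|$ and $f(w'):=\nu(\xi+z+w')$ for $w'\in\Pi$. Since $\operatorname{dist}(z+w',E_0)\ge c\|w'\|$, we obtain for large $r$
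$$\|f(w')-f(w'')\|\le2\varepsilon(cr)\quad\text{if }\|w'\|\ge r\text{ and }\|w'-w''\|\le cr.$$
Consequently, $f$ changes by at most $C\varepsilon(cr)$ between the ends of any path of length $O(r)$ in $\{w'\in\Pi:\|w'\|\ge r\}$.

Join $w$ to $re$ by a circular arc, which is such a path, and then follow the half-line $\{\lambda e:\lambda\ge r\}$. For each $i$ with $\ell_ie\ne0$, the condition $|\ell_i(\xi+z+\lambda e)|<r$ defines an interval of length $2r/|\ell_ie|$. The union of these intervals meets $[r,\infty)$ in at most $N$ components, each of length $O(r)$. Its complement has at most $N+1$ components. On each of the latter, the points $\xi+z+\lambda e$ are related by $\sim_r$, so $f$ changes by at most $\varepsilon(r)$.

Adding these contributions and letting $\lambda\to\infty$ proves the lemma. ∎

The other coordinates of the state could still produce a control that resonates with the oscillation. The next lemma provides a motion along which this does not happen.

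**Lemma 5.** *Let $g:\mathbb R^n\to\mathbb R^m$ be bounded and Lipschitz, and have a tail with forms $\ell_1,\dots,\ell_N$. There exist $y_*\in\mathbb R^n$ and $q\in E_0$ such that, with $u:=g_q(y_*)$ and for all large $\lambda$, the solution of*
$$\dot y=Ay+Bu,\qquad y(0)=y_*+\lambda q \tag{6}$$
*stays in $y_*+E_0$ and has the following properties on $[0,\infty)$:*

- *$\ell_iy(t)$ is constant if $\ell_iq=0$;*
- *$\operatorname{sign}(\ell_iq)\,\ell_iy(t)$ is nondecreasing if $\ell_iq\neq0$.*

*Proof.* Let $s_k>0$ tend to $0$. By Brouwer's theorem, the bounded continuous map $(s_kI-A)^{-1}Bg$ has a fixed point $y_k$. Thus
$$s_ky_k=Ay_k+Bg(y_k),\qquad\|y_k\|=O(s_k^{-n}).$$
After passing to a subsequence, $g(y_k)$ converges to some $u$.

Define the affine maps $D_0(y):=y$ and $D_j(y):=A^{j-1}(Ay+Bu)$ for $j\ge1$. They give the successive derivatives of the solutions of $\dot y=Ay+Bu$. We have $D_1(y_k)=s_ky_k+o(1)$ and $Ay_k=s_ky_k+O(1)$. By induction on $j$,
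$$D_j(y_k)=s_k^jy_k+o(1). \tag{7}$$
In particular, $D_{n+1}(y_k)\to0$.

Let $\mathcal F$ be the finite family of affine functions formed by the $\ell_i\circ D_j$, $j\in\llbracket0,n\rrbracket$, and by the components of $D_{n+1}$. Along a further subsequence, $\phi(y_k)$ has a limit $\phi_\infty\in[-\infty,\infty]$ for each $\phi\in\mathcal F$. Let $V$ be the common kernel of the linear parts of those $\phi$ whose limit is finite. Write $y_k=q_k+y_k^\perp$ with $q_k\in V$ and $y_k^\perp\in V^\perp$. These linear parts are jointly injective on $V^\perp$, so $y_k^\perp$ converges to some $y_*$.

If $\phi_\infty$ is infinite, the linear part of $\phi$ evaluated at $q_k$ tends to $\phi_\infty$. Take $q:=q_k$ for one sufficiently large $k$. Then
$$\begin{cases}\phi(y_*+\lambda q)=\phi_\infty\ \text{ for all }\lambda,&\text{if }\phi_\infty\text{ is finite},\\ \phi(y_*+\lambda q)\to\phi_\infty\ \text{ as }\lambda\to+\infty,&\text{otherwise}.\end{cases} \tag{8}$$
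For every $r$, we have $y_*+q_k\sim_ry_*+\lambda q$ when $k$ and $\lambda$ are large. Since $y_k-(y_*+q_k)\to0$, it follows that $g_q(y_*)=\lim g(y_k)=u$.

By (8), $D_{n+1}(y_*+\lambda q)=0$ for all $\lambda$. Hence $q\in E_0$, the vectors $D_j(y_*+\lambda q)$ with $j\ge1$ lie in $E_0$, and the solution of (6) is
$$y(t)=\sum_{j=0}^n\frac{t^j}{j!}D_j(y_*+\lambda q)\in y_*+E_0.$$

If $\ell_iy_k$ has a finite limit, then $\ell_iq=0$, and (7) gives $(\ell_i\circ D_j)_\infty=0$ for $j\ge1$. So $\ell_iy(t)$ is constant. If $\ell_iy_k\to+\infty$, then $\ell_iq>0$, and (7) gives $(\ell_i\circ D_j)_\infty\in[0,\infty]$. By (8), the polynomial $\ell_iy(t)$ then has nonnegative coefficients for large $\lambda$. The case $\ell_iy_k\to-\infty$ is symmetric. ∎

Let $\nu$ be rate-limited with tail $\varepsilon$, and apply Lemma 5 to $g:=\nu_e$. For large $\lambda$, set
$$\bar x(t):=y(t)+\lambda e^{tA}e,\qquad\gamma(\xi):=g_q(y_*+\xi).$$
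Then $\dot{\bar x}=A\bar x+Bu$ and $\gamma(0)=u$. The vector $e^{tA}e$ moves on an ellipse in $\Pi$, while $y(t)\in y_*+E_0$. Therefore
$$\|\bar x(0)\|\le C\lambda,\qquad\|\bar x(t)\|\ge c\lambda\quad\text{for all }t\ge0. \tag{9}$$
For $\|\xi\|\le1$, Lemma 5 gives $y(t)+\xi\sim_{c\lambda}y_*+\xi+\lambda'q$ for all large $\lambda'$. Hence $\|g(y(t)+\xi)-\gamma(\xi)\|\le\varepsilon(c\lambda)$. Together with Lemma 4, this yields
$$\|\nu(\bar x(t)+\xi)-\gamma(\xi)\|\le C\varepsilon(c\lambda)\qquad(t\ge0,\ \|\xi\|\le1). \tag{10}$$

*Proof of item 1.* If $\nu$ is flat, (10) gives $\nu(\bar x(t))\equiv u$ for large $\lambda$. Thus $\bar x$ is a closed-loop trajectory, and (9) concludes the proof. ∎

*Proof of item 2.* Now $\varepsilon(r)\le Ce^{-2r}$ by Lemma 1. The error in (10) may be amplified by the dynamics, so we select a true trajectory that stays close to $\bar x$.

A $\tanh$-network has bounded first and second derivatives. The function $\gamma$ is an iterated limit of translates of $\nu$. By the Arzelà–Ascoli theorem, it is $C^1$ with a Lipschitz differential. Put $M:=A+BD\gamma(0)$, which does not depend on $\lambda$. Then $\bar x+\xi$ is a closed-loop trajectory if and only if
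$$\dot\xi=M\xi+F(t,\xi),\qquad F(t,\xi):=B\big(\nu(\bar x(t)+\xi)-u-D\gamma(0)\xi\big).$$
By (10), there is $c_0>0$ such that, with $\eta:=e^{-c_0\lambda}$, we have $\|F(t,\xi)\|\le C\eta^2$ whenever $\|\xi\|\le\eta$.

Let $P_+$ be the spectral projection of $M$ for the eigenvalues with positive real part, and let $P_-:=I-P_+$. For $T\ge1$, the formula
$$(\mathcal Kf)(t):=\int_0^te^{(t-s)M}P_-f(s)\,ds-\int_t^Te^{(t-s)M}P_+f(s)\,ds$$
defines a compact operator on $C([0,T],\mathbb R^n)$ of norm at most $CT^n$, and $\mathcal Kf$ solves $\dot\xi=M\xi+f$.

Take $T:=c\eta^{-1/n}$ with $c$ small. Then $\xi\mapsto\mathcal KF(\cdot,\xi(\cdot))$ maps the closed ball of radius $\eta$ into itself, and it has a fixed point by Schauder's theorem. By (9), the corresponding trajectory starts in the ball of radius $C\lambda$ and stays outside the unit ball on $[0,T]$. Hence $T_\nu(C\lambda)\ge ce^{c_0\lambda/n}$ for all large $\lambda$, which proves item 2. ∎

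### 3.4. Networks of depth two

In this subsection, all eigenvalues of $A$ are critical, so $(A,B)$ is controllable.

We first reduce the derivative bounds to the smallness of a norm. For $f$ of class $C^p$, let $\|f\|_A$ be the largest supremum norm of the functions $X_1\cdots X_kf$, $k\in\llbracket0,p\rrbracket$, where each $X_l$ is either a partial derivative or the derivative along the vector field $Ax$.

**Lemma 6.** *(a) There is $\mu>0$ such that every $\nu$ with $\|\nu\|_A\le\mu$ is $p$-bounded by $(R_j)$.*

*(b) If $f$ is bounded and $(1+\|Ax\|)^p\|D^jf(x)\|$ is bounded for $j\in\llbracket1,p\rrbracket$, then $\|f\|_A<\infty$.*

*Proof.* The function $U^{(j)}$ is obtained by differentiating $\nu$ $j$ times along $Ax+B\nu(x)$. By the Leibniz rule, it is a polynomial without constant term in the components of the functions $X_1\cdots X_k\nu$, $k\le j$. Its coefficients depend only on $B$ and $j$. This gives (a).

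For $k\geq1$, induction shows that $X_1\cdots X_kf$ is a sum of terms $D^jf(x)(V_1,\dots,V_j)$ with $1\le j\le k$, where each $V_l$ is constant or equal to $A^ax$ for some $a\ge1$. This gives (b). ∎

Both constructions proceed by induction on $n$, and they share the following step. The matrix $A$ has an invariant line or plane on which it is represented by a skew-symmetric matrix $\Omega$. If $A$ is nilpotent, this is a line and $\Omega=0$. In adapted coordinates $x=(w,y)$, system (1) reads
$$\dot w=\Omega w+A_{12}y+B_1u,\qquad\dot y=A_2y+B_2u,$$
and $(A_2,B_2)$ is controllable. When $y$ is absent, all terms involving it are omitted below. This case starts the induction.

Let $\bar\nu(y)$ be the network given by the induction hypothesis for $(A_2,B_2)$. It vanishes at $0$, and $M:=A_2+B_2D\bar\nu(0)$ is Hurwitz. Viewed as a function of $x$, it satisfies $\|\bar\nu\|_A\le C\|\bar\nu\|_{A_2}$ with $C$ independent of $\bar\nu$. Given $\mu>0$, we may thus choose it with $\|\bar\nu\|_A\le\mu/2$.

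Since $\Omega$ and $M$ have disjoint spectra, the equation $\Omega H-HM=A_{12}+B_1D\bar\nu(0)$ has a solution $H$. Set
$$z:=w+Hy,\qquad G:=B_1+HB_2,\qquad\chi(y):=\bar\nu(y)-D\bar\nu(0)y.$$
With $u=\bar\nu(y)+v$, the system becomes
$$\dot z=\Omega z+G(\chi(y)+v),\qquad\dot y=My+B_2(\chi(y)+v). \tag{11}$$
The pair $(\Omega,G)$ is controllable, because controllability is preserved by linear feedback and by passing to a quotient. We shall take
$$\nu:=\bar\nu(y)-\delta\varphi(z,y), \tag{12}$$
where $\varphi$ is a network of depth at most two such that
$$\|\varphi\|_A<\infty,\qquad\varphi(0,y)=0,\qquad D_z\varphi(0,0)=\Lambda G^T \tag{13}$$
for some positive diagonal matrix $\Lambda$.

For small $\delta>0$, we then have $\|\nu\|_A\le\mu$ and $\nu(0)=0$. The linearized closed loop is block triangular, with diagonal blocks $M$ and $\Omega-\delta G\Lambda G^T$. The latter is Hurwitz by LaSalle's principle applied to $\|z\|^2$. It remains to choose $\varphi$ and to study the solutions of
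$$\dot x=Ax+B(\nu(x)+d(t)) \tag{14}$$
for continuous disturbances $d$. These are the solutions of (11) with $v=-\delta\varphi+d$.

**Assertion 2.** *Let $A$ be nilpotent, let $\sigma$ be a saturation of class $\mathcal S(p)$, and set $a:=2^{n-1}$. For every $\mu>0$, there is a $\sigma$-network $\nu$ of depth at most two with the following properties.*

- *It is linear near $0$, $\|\nu\|_A\le\mu$, and $A+BD\nu(0)$ is Hurwitz.*
- *For every $\eta>0$, there are $\Delta,C>0$ such that, if $\|d(t)\|\le\Delta$ for all $t$, $\rho\ge1$ and $\|x(0)\|\le\rho$, then the solution of (14) satisfies $\|x(t)\|\le C\rho^a$ for all $t\geq0$, and $\|x(t)\|\le\eta$ for $t\ge C\rho^a$.*

*Proof.* Here $z$ is scalar and $G$ is a nonzero row. Define
$$\beta(y):=\frac{S+\sigma^{max}}{2\sigma^{max}}\sum_j\big(2\sigma^{max}+\sigma(y_j-2S)-\sigma(y_j+2S)\big),$$
$$\varphi(z,y):=\frac{G^T}{2\|G\|^2}\Big(\sigma\big(\sigma(z)+\beta(y)\big)+\sigma\big(\sigma(z)-\beta(y)\big)\Big). \tag{15}$$
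Each term of the sum is nonnegative. It vanishes if $|y_j|\le S$ and equals $2\sigma^{max}$ if $|y_j|\ge3S$. Hence $\varphi=\sigma(\sigma(z))G^T/\|G\|^2$ for small $y$, and $\varphi=0$ as soon as one $|y_j|$ is at least $3S$. Since $\|Ax\|\le C\|y\|$, Lemma 6(b) applies, and (13) holds.

Choose $\eta_0>0$ such that $\chi$ and $\beta$ vanish for $\|y\|\le\eta_0$. Let $\Delta_0$ be the disturbance level associated with $\eta_0$ by the induction hypothesis. Fix a small $\delta$ with $\delta\sup\|\varphi\|\le\Delta_0/2$, and let $\Delta\le\Delta_0/2$. Then $\|y\|\le C\rho^{a/2}$ at all times, and $\|y\|\le\eta_0$ after the time $t_0:=C\rho^{a/2}$. (If $n=1$, take $t_0:=0$.) Since $|\dot z|\le C(1+\|y\|)$, we have $|z|\le C\rho^a$ on $[0,t_0]$.

After $t_0$, the system reduces to
$$\dot z=-\delta\sigma(\sigma(z))+Gd,\qquad\dot y=My+B_2v.$$
Let $\eta_1>0$, and require also that $\|G\|\Delta\le\delta\sigma(\sigma(\eta_1))/2$. Then $|z|$ decreases at a rate bounded away from zero while it exceeds $\eta_1$. So $|z|\le\eta_1$ from a time $O(\rho^a)$ on, and from then on $\|v\|\le C(\eta_1+\Delta)$.

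Since $M$ is Hurwitz and $\|y\|\le\eta_0$, after a further time independent of $\rho$ we have $\|x\|\le C(\eta_1+\Delta)$, with $C$ independent of $\eta_1$ and $\Delta$. Taking these two numbers small completes the induction. ∎

For sigmoids, the exact cancellation in (15) is replaced by a product.

**Lemma 7.** *Let $\sigma$ be a sigmoid and let $f_1,\dots,f_l$ be scalar $\sigma$-networks of depth at most one. There is a smooth function $\kappa$, with values in $[1/2,2]$ and with each derivative bounded, such that $\kappa f_1\cdots f_l$ is a $\sigma$-network of depth at most two.*

*Proof.* As $\sigma$ is not a polynomial, $\sigma^{(l)}(s_0)\ne0$ for some $s_0$. For $\theta>0$,
$$\sum_{I\subset\llbracket1,l\rrbracket}(-1)^{l-|I|}\sigma\Big(s_0+\theta\sum_{i\in I}f_i\Big)=\theta^lf_1\cdots f_l\int_{[0,1]^l}\sigma^{(l)}\Big(s_0+\theta\sum_it_if_i\Big)dt.$$
The $f_i$ and their derivatives are bounded. It suffices to take $\theta$ small and divide by $\theta^l\sigma^{(l)}(s_0)$. ∎

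Given a sigmoid $\sigma$, set
$$\psi(s):=\frac{\sigma(s+1)-\sigma(s-1)}{2\sigma(1)},\qquad\Theta_k(s):=\psi(ks)^k\quad(s\ge0,\ k\ge1).$$
The function $\psi$ is even and positive, and $\psi(0)=1$. It is nonincreasing on $[0,\infty)$, because $\sigma'$ is even and nonincreasing there. It is also integrable, whence $\psi(s)\le C/(1+|s|)$. The weight $\Theta_k(s)$ is nonincreasing in both $s$ and $k$.

**Assertion 3.** *Let $\sigma$ be a sigmoid. For every $\mu>0$, there are a $\sigma$-network $\nu$ of depth at most two and an integer $k\geq1$ with the following properties.*

- *$\nu(0)=0$, $\|\nu\|_A\le\mu$, and $A+BD\nu(0)$ is Hurwitz.*
- *For every $\eta>0$, there is $\Delta>0$ such that each solution of (14) with $\|d(t)\|\le\Delta\Theta_k(\|x(t)\|)$ for all $t$ satisfies $\|x(t)\|\le\eta$ for all large $t$.*

*Proof.* Since $k$ may be increased, the statement does not depend on the choice of linear coordinates. We work with $(z,y)$.

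*Step 1: choice of $\varphi$.* Let $\bar k\ge2p$ be an integer for which the statement holds for $\bar\nu$. If $y$ is absent, take $\bar k=2p$. For a vector $\zeta$ of dimension at most $n$, set $\Psi(\zeta):=\prod_i\psi(n\bar k\zeta_i)^{\bar k}$. Then
$$\Theta_{n\bar k}(\|\zeta\|)\le\Psi(\zeta)\le\Theta_{\bar k}(\|\zeta\|). \tag{16}$$
Let $g_1,\dots,g_m$ be the columns of $G$. Lemma 7 provides a network $\varphi$ of depth at most two with components
$$\varphi_j(z,y)=\kappa_j(z,y)\,\Psi(z)\,\Psi(y)\,\sigma(g_j^Tz),\qquad\tfrac12\le\kappa_j\le2.$$
In a derivative of order at most $p$, each factor $\psi$ keeps an exponent at least $\bar k-p\ge p$. Such a derivative is thus $O((1+\|x\|)^{-p})$. Lemma 6(b) applies, and (13) holds.

*Step 2: a dissipation inequality.* Let $P>0$ solve $PM+M^TP=-I$. Since $\|\chi(y)\|\le C\|y\|^2$, we can fix $\eta_0>0$ such that
$$\frac d{dt}\,y^TPy\le-\tfrac12\|y\|^2+C\|v\|^2\quad\text{when }\|y\|\le\eta_0.$$
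Put $k_1:=n\bar k+1$ and $k:=2k_1$, and let $\Delta\le1$. By (16), $\|v\|\le(C\delta+\Delta)\Theta_{\bar k}(\|y\|)$. For small $\delta$ and $\Delta$, the induction hypothesis shows that $\|y\|\le\eta_0$ after some time. We consider only such times from now on.

Set
$$\langle z\rangle:=\sqrt{1+\|z\|^2},\qquad\alpha(z):=\Psi(z)/\langle z\rangle\le1,\qquad h(z):=\sum_j\sigma(g_j^Tz)^2.$$
We have $z^T\Omega z=0$, $s\sigma(s)\ge\sigma(s)^2/\sigma'(0)$, $\Psi(y)\ge c$ and $\Psi(z)\le C/\langle z\rangle$. Therefore
$$\frac d{dt}\langle z\rangle\le-c\delta\,\alpha(z)h(z)+C\|y\|^2+C\|d\|,\qquad\|v\|^2\le C\delta^2\alpha(z)h(z)+2\|d\|,$$
with constants independent of $\delta$ and $\Delta$. Let $V:=\langle z\rangle-1+C_1y^TPy$. We first fix $C_1$ large and then fix $\delta$ small, and obtain
$$\dot V\le-c\,\alpha(z)\big(h(z)+\|y\|^2\big)+C\|d\|. \tag{17}$$
From here on, the constants may depend on $\delta$, but not on $\Delta$.

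*Step 3: integration over a unit interval.* By (11), $\|z\|$ varies by at most a constant $C_2$ on $[t,t+1]$. By (16) and the decay of $\psi$, we have $\alpha(z)\ge c\,\Theta_{k_1}(\|z\|)$. Moreover,
$$\Theta_k(s)\le C\,\Theta_{k_1}(s+C_2)\quad\text{for all }s\ge0.$$
Indeed, for $s\ge C_2$ this follows from $s+C_2\le2s$, and for $s\le C_2$ it follows from the positivity of $\psi$. Consequently,
$$\|d\|\le C\Delta\,\underline\alpha(t)\ \text{ on }[t,t+1],\qquad\text{where }\underline\alpha(t):=\min_{[t,t+1]}\alpha(z). \tag{18}$$

Define
$$J(t):=\int_t^{t+1}\big(h(z)+\|y\|^2\big)ds,\qquad J_0(z,y):=\int_0^1\big(h(e^{s\Omega}z)+\|e^{sM}y\|^2\big)ds.$$
We have $\|\chi(y)+v\|\le C(\sqrt{h(z)}+\|y\|+\Delta)$. By variation of constants, for $s\in[0,1]$ the state at time $t+s$ differs from $(e^{s\Omega}z(t),e^{sM}y(t))$ by at most $C(\sqrt{J(t)}+\Delta)$. As $\sqrt h$ is Lipschitz, it follows that $J_0(z(t),y(t))\le C(J(t)+\Delta^2)$. Combining this with (17) and (18), we get
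$$V(t+1)-V(t)\le\underline\alpha(t)\big(-cJ_0(z(t),y(t))+C\Delta\big).$$

The function $J_0$ is continuous and nondecreasing along rays from the origin. It is positive away from the origin, since $\Omega$ is skew-symmetric and $(\Omega,G)$ is controllable. It is thus bounded away from zero on $\{V\ge\eta_1\}$, for any $\eta_1>0$. For $\Delta$ small, there is therefore $b>0$ such that
$$V(t)\ge\eta_1\quad\Longrightarrow\quad V(t+1)\le V(t)-b\,\underline\alpha(t). \tag{19}$$

As long as (19) applies at consecutive integer times, $z$ stays bounded and $\underline\alpha$ stays bounded away from zero. So $V$ eventually drops below $\eta_1$. Since $\dot V\le C\Delta$, (19) then keeps $V\le\eta_1+2C\Delta$ at all later times. Taking $\eta_1$ and $\Delta$ small completes the induction. ∎

### 3.5. End of the proofs

With $d=0$, the networks of Assertions 2 and 3 drive every trajectory to the origin and have a Hurwitz closed-loop linearization. They thus make the origin GAS. By Lemma 6(a), they are $p$-bounded by $(R_j)$ for small $\mu$.

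*Proof of item 3 of Theorem 2.* Apply Assertion 2 with $\eta=1$ and $d=0$. ∎

*Proof of item 3 of Theorem 3.* The proof of Assertion 3 does not use the dimension of $\Omega$. We apply it once, with $\Omega=A$, $z=x$, no variable $y$, and $d=0$. By (17), $\|x\|$ is nonincreasing. For $\sigma=\tanh$ we have $\psi(s)\ge ce^{-2|s|}$, so $\underline\alpha\ge e^{-C\rho}$ when $\|x(0)\|\le\rho$ and $\rho\geq1$. Taking $\eta_1=\sqrt2-1$ in (19) gives $T_\nu(\rho)\le1+\rho e^{C\rho}/b$, as required. ∎

*Proof of Theorem 1.* We start with the upper bounds on the depth. Split (1) into its Hurwitz part and its critical part $(A_c,B_c)$, which is controllable. A continuous feedback of the critical state that vanishes at $0$ and makes the critical part GAS also makes (1) GAS, with the same control signals. We may thus assume $A=A_c$.

Assertions 2 and 3 give depth at most two in every case of the table where a network is claimed to exist. If $A=0$, then $B$ has full row rank, and
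$$\nu(x):=-\delta B^T(BB^T)^{-1}(\sigma(x_1),\dots,\sigma(x_n))^T$$
yields $\dot x_i=-\delta\sigma(x_i)$. This law has depth one, and by Lemma 6 it is $p$-bounded by $(R_j)$ for small $\delta$.

We turn to the lower bounds, for the original matrix $A$. A constant feedback cannot work, since $E_c\ne\{0\}$. The nonexistence statement follows from Lemma 1 and item 1 of Theorem 3. It remains to show that a rate-limited, globally stabilizing network of depth one can exist only if $A_c=0$.

After grouping neurons, such a network reads
$$\nu(x)=\nu^0+\sum_jf_j(\ell_jx),$$
where the forms $\ell_j$ are nonzero and pairwise nonproportional, and the functions $f_j:\mathbb R\to\mathbb R^m$ are nonconstant and have limits at $\pm\infty$. Fix $j$. The vectors $v\in\ker\ell_j$ with $\ell_iv\ne0$ for all $i\ne j$ are dense in $\ker\ell_j$. For such a vector, $\nu_v$ equals $f_j\circ\ell_j$ plus a constant, so Lemma 2 forces $\ell_jAv=0$.

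It follows that $\ell_jA=\lambda_j\ell_j$ for some real $\lambda_j$. If $\lambda_j\ne0$, then $A_c-\lambda_jI$ is invertible and $\ell_j$ vanishes on $E_c$. Whether or not $\lambda_j=0$, the form $\ell_j$ therefore vanishes on $AE_c$. Thus $\nu=\nu(0)$ on the $A$-invariant subspace $AE_c$.

The origin is an equilibrium, so $B\nu(0)=0$, and the closed loop reduces to $\dot x=Ax$ on $AE_c$. No nonzero solution of this equation in $E_c$ tends to zero. Hence $AE_c=\{0\}$, that is, $A_c=0$. ∎

## 4. Examples

### 4.1. The triple integrator

In [1], system (2) with $n=3$ is stabilized by three nested saturations, with bounds on the control and its first two derivatives. Formulas (12) and (15) meet the same bounds with two layers, and they give $T_\nu(\rho)=O(\rho^4)$.

No network of saturations and no piecewise affine law that is rate-limited and globally stabilizing has a smaller exponent. The estimates (4) describe what happens from the initial state $(0,0,\rho)$. While $x_3$ is brought down, $x_2$ grows to at least $c\rho^2$. While $x_2$ is brought down, $x_1$ grows to at least $c\rho^4$. After that, $x_1$ can only decrease at a bounded speed.

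### 4.2. The harmonic oscillator

Consider $\dot x_1=5x_2$, $\dot x_2=-5x_1+u$, as in [1]. By Theorem 3, no rate-limited network of saturations stabilizes this system globally. Seven $\tanh$ neurons are enough. Set
$$f_1:=\tanh(x_1+1)-\tanh(x_1-1),\qquad f_2:=\tanh(2x_2)-\tanh(x_2),$$
$$\nu(x):=\delta\big(\tanh(1+f_1+f_2)-\tanh(1+f_1)-\tanh(1+f_2)+\tanh1\big).$$
As in Lemma 7,
$$\nu(x)=\delta f_1f_2\int_{[0,1]^2}\tanh''(1+t_1f_1+t_2f_2)\,dt.$$
Here $f_1>0$, $|f_2|<1$, and $f_2$ has the sign of $x_2$. The integrand is negative, so $x_2\nu(x)<0$ whenever $x_2\ne0$, and $\nu(x)=0$ when $x_2=0$. By LaSalle's principle applied to $\|x\|^2$, the origin is GAS for every $\delta>0$.

The function $\nu$ and all its derivatives decay exponentially as $\|x\|\to\infty$. By Lemma 6, for any given $p$ and $(R_j)$, it is $p$-bounded by $(R_j)$ once $\delta$ is small. Its settling time is at least exponential in $\rho$, and by Theorem 3 no larger rate-limited $\tanh$-network can avoid this.
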